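\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage[margin=1in]{geometry}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{obs}[lem]{Observation}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\OPT}{\mathit{OPT}}

\title{Depth-Independent Approximation Algorithms for Scheduling Coflows with Precedence Constraints and Monotone Loads in Identical Parallel Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the preemptive scheduling of coflows with release times and precedence constraints on $m$ identical network cores, with total weighted completion time as the objective. Let $\chi$ be the number of coflows on a longest precedence path, and let $R$ be the largest weight divided by the smallest. For instances whose port loads never decrease along precedence arcs, Chen (2023) obtained a flow-level approximation ratio of $O(R\chi)$, and a ratio of $O(\chi)$ if, in addition, the weights never increase along arcs. We remove the dependence on $\chi$ under the same assumptions. With both assumptions we achieve a ratio of $40$, and with the load assumption alone a ratio of $O(\log 2R)$. For coflow-level scheduling, the corresponding ratios fall from $O(m\chi)$ and $O(Rm\chi)$ to $O(m)$ and $O(m\log 2R)$. More generally, if along any path port loads fall by a factor of at most $\lambda$ and weights rise by a factor of at most $\rho$, our flow-level ratio is $O(\lambda\log 2\rho)$. Together with the known $O(\chi)$ bound, this is optimal up to an absolute constant unless $\mathcal{P}=\mathcal{NP}$. For unrestricted loads and weights and every fixed $\chi$, we show that any ratio below $2\chi$ is $\mathcal{NP}$-hard to achieve.
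\end{abstract}

\section{Introduction}\label{sec:intro}
Large data-parallel computations run in stages. Between two stages, a data center moves intermediate results from one group of servers to another, and the computation resumes only when the last transfer has arrived. The coflow abstraction~\cite{CS12} therefore treats these transfers as one unit. Since stages depend on each other, coflows are ordered by a directed acyclic graph (DAG). Since servers are often connected through several parallel network cores, a scheduler must also decide where each transfer travels. In \emph{flow-level} scheduling it chooses one core for each flow, and in \emph{coflow-level} scheduling it chooses one core for each coflow.

Chen~\cite{Chen23} studied both problems under two assumptions, called topology-dependent workload sizes (TDWS) and topology-dependent weights (TDW). TDWS says that a coflow loads every port at least as heavily as each of its predecessors does. TDW says that its weight is at most that of each predecessor. The main theorem of~\cite{Chen23} gives a flow-level ratio of $4\chi+2-\frac{2}{m}$ under both assumptions, where $\chi$ is the depth of the DAG and $m$ is the number of cores. Under TDWS alone, the bound grows by a factor of order $R$, the ratio between the extreme weights.

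This study shows that such instances can be approximated independently of their depth, and that the right dependence on $R$ is logarithmic. Table~\ref{tab:results} compares the bounds.

\begin{table}[ht]
\caption{Theoretical Results. Here $\beta=O(\log (nN)/\log\log (nN))$ for $n$ coflows and $N\times N$ cores.}
\label{tab:results}
\centering\small
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
Model & TDWS & TDW & \cite{Chen23} & \cite{Chen22b} & This paper & \\ \hline\hline
flow-level & $\surd$ & $\surd$ & $O(\chi)$ & $O(\chi)$ & $40$ & Thm~\ref{thm:main}\\ \hline
flow-level & $\surd$ & & $O(R\chi)$ & $O(\chi)$ & $O(\log 2R)$ & Thm~\ref{thm:log}\\ \hline
coflow-level & $\surd$ & $\surd$ & $O(m\chi)$ & $O(m\chi)$ & $\min\{24m,28\beta\}$ & Thm~\ref{thm:coflow}\\ \hline
coflow-level & $\surd$ & & $O(Rm\chi)$ & $O(m\chi)$ & $O(\min\{m,\beta\}\log 2R)$ & Thm~\ref{thm:coflow}\\ \hline
\end{tabular}
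\end{table}

\subsection{Related Work}
Without precedence constraints, coflow scheduling contains the concurrent open shop problem and is $\mathcal{NP}$-hard to approximate within $2-\epsilon$~\cite{BK10,SS13}. On one core, Qiu \textit{et al.}~\cite{QSZ15} gave the first constant ratio. Shafiee and Ghaderi~\cite{SG18} and Ahmadi \textit{et al.}~\cite{AKPY20} reached $5$ with release times and $4$ without them. Rohwedder and Schnaars~\cite{RS25} lowered these ratios to $4.36$ and $3.415$; see~\cite{CFK26} for later progress. Constant ratios are also known on identical~\cite{Chen22a} and heterogeneous~\cite{Chen26} parallel networks.

For multi-stage jobs, each of which is a DAG of coflows, Tian \textit{et al.}~\cite{Tian18} obtained a ratio of $O(N)$ on $N$ servers. Shafiee and Ghaderi~\cite{SG21} obtained $O(\tilde\chi\log N/\log\log N)$ when a job has at most $\tilde\chi$ coflows. The work closest to ours is by Chen. Besides the primal-dual algorithms of~\cite{Chen23}, Chen~\cite{Chen22b} gave algorithms based on linear programming for arbitrary loads and weights. Their ratios are at most $6\chi$ at the flow level and $(4m+1)\chi$ at the coflow level, and $4\chi$ on one core without release times. To our knowledge, no constant ratio was known for DAGs of unbounded depth, even under TDWS and TDW. Some assumption is necessary: Guruswami \textit{et al.}~\cite{GRT26} proved that unique-machine precedence scheduling, which can be modeled by coflows with one flow each, is $\mathcal{NP}$-hard to approximate within any constant.

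Our proofs borrow several ideas. The analysis of the greedy rule is a continuous form of the min-sum set cover argument of Feige \textit{et al.}~\cite{FLT04}, which was applied to scheduling in~\cite{HS20}. Garg \textit{et al.}~\cite{GGKS19} associate waiting jobs with available ancestors in non-clairvoyant scheduling on identical machines, and we do the same for coflows. We also use Graham's critical path argument~\cite{Gra66}, the doubling scheme of Hall \textit{et al.}~\cite{HSSW97}, and derandomized random assignment~\cite{Rag88} as in vector scheduling~\cite{CK04}. Our lower bounds adapt the layered hypergraph reduction of~\cite{GRT26}, including its pipelined color classes and its pigeonhole argument. What we add to it is the factor $2\chi$ and the control of loads and weights.

\subsection{Our Contributions}
Let $\lambda$ be the largest factor by which a port load falls along a precedence path, and let $\rho\le R$ be the largest factor by which a weight rises. Thus TDWS means $\lambda=1$ and TDW means $\rho=1$. All our algorithms are deterministic, run in polynomial time and allow release times.

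\begin{itemize}
\item Under TDWS and TDW, flow-level scheduling has a $40$-approximation algorithm for every $\chi$ and $m$ (Theorem~\ref{thm:main}). On one core the ratio is $4$ if preemption at non-integer times is permitted (Theorem~\ref{thm:four}).
\item For every finite $\lambda$, flow-level scheduling has an $O(\lambda\log 2\rho)$-approximation algorithm (Theorem~\ref{thm:log}). Under TDWS alone, this gives $O(\log 2R)$.
\item For every finite $\lambda$, coflow-level scheduling has an $O(\min\{m,\beta\}\,\lambda\log 2\rho)$-approximation algorithm, with $\beta$ as in Table~\ref{tab:results} (Theorem~\ref{thm:coflow}).
\item Unless $\mathcal{P}=\mathcal{NP}$, the best flow-level ratio in terms of $\chi$, $\lambda$ and $\rho$ is $\Theta(\min\{\chi,\lambda\log 2\rho\})$ (Corollary~\ref{cor:tight}). In particular, neither TDWS nor TDW alone permits a constant ratio.
\item For unrestricted loads and weights and every fixed $\chi$, any ratio below $2\chi$ is $\mathcal{NP}$-hard to achieve, also for multi-stage jobs (Theorem~\ref{thm:2chi}).
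\end{itemize}

The analyses in~\cite{Chen22b,Chen23} pay for the full load of a port once at every vertex of a path, which produces the factor $\chi$. We instead represent each waiting coflow by an ancestor that can be transmitted now. Under TDWS and TDW, this ancestor needs no more bandwidth and has no less weight. A greedy rule can therefore gain weight as fast as if the waiting coflows were available. The exception occurs when the ancestor already runs at full speed, and such time is charged to a critical path.

Our algorithms solve linear programs, so they are slower than the combinatorial algorithms of~\cite{Chen23}. We have not optimized the constants. Theorem~\ref{thm:main} beats $4\chi+2-\frac2m$ for all $\chi\ge10$, and for shallower DAGs one can run both algorithms and keep the better schedule.

\subsection{Organization}
Section~\ref{sec:prelim} defines the model. Sections~\ref{sec:flow} and~\ref{sec:coflow} treat flow-level and coflow-level scheduling. Section~\ref{sec:hard} proves the lower bounds, and Section~\ref{sec:conclusion} lists open questions.

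\section{Notation and Preliminaries}\label{sec:prelim}
There are $m$ cores, each an $N\times N$ switch with input ports $\mathcal I$ and output ports $\mathcal J$. The letter $p$ denotes a port of either kind. There is a set $\K$ of $n$ coflows. Coflow $k$ has a rational weight $w_k>0$, an integer release time $r_k\ge0$ and a nonzero matrix $D^{(k)}=(d_{i,j,k})$ of nonnegative integers. Each positive entry is the size of a flow $(i,j,k)$ from input $i$ to output $j$.

At every moment, each core transmits at unit rate a set of flows, no two of which share a port. Transmissions may be preempted. A flow always uses the same core, and in the coflow-level problem all flows of a coflow use the same core. We may assume that $m$ is at most the number of flows, and at most $n$ in the coflow-level problem. Coflow $k$ completes at the time $C_k$ when its last flow does. It cannot be transmitted before $r_k$, or before $C_v$ for any arc $(v,k)$ of a given DAG $G=(\K,E)$. The goal is to minimize $\sum_k w_kC_k$.

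A schedule is \emph{integral} if it changes only at integer times. Except in Theorem~\ref{thm:four}, our schedules are integral. We compare them with an optimal schedule that need not be integral, so the guarantees hold in both slotted and continuous time. This schedule has completion times $C_k^*$ and cost $\OPT$.

Write $v\preceq k$ if $v=k$ or $G$ has a path from $v$ to $k$. A set $S\subseteq\K$ is \emph{closed} if $v\preceq k$ and $k\in S$ imply $v\in S$. Let $\lambda,\rho\ge1$ be the smallest numbers such that
\begin{equation}\label{eq:param}
L_{p,v}\le\lambda L_{p,k}\quad\text{and}\quad w_k\le\rho\, w_v\qquad\text{for all } v\preceq k\text{ and all ports }p,
\end{equation}
where $L_{p,k}$ is the total size of the flows of $k$ at port $p$. Sections~\ref{sec:flow} and~\ref{sec:coflow} assume that $\lambda$ is finite. The assumptions TDWS and TDW of~\cite{Chen23} are stated for arcs, and by transitivity they are equivalent to $\lambda=1$ and $\rho=1$. Table~\ref{tab:notation} gives the remaining notation.

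\begin{table}[ht]
\caption{Notation and Terminology}
\label{tab:notation}
\centering
\begin{tabular}{||c|p{4.8in}||}
\hline
$\chi$ & The largest number of coflows on a path of $G$.\\ \hline
$R$ & $\max_k w_k/\min_k w_k$, so that $\rho\le R$.\\ \hline
$L_p(S)$, $w(S)$ & $\sum_{k\in S}L_{p,k}$ and $\sum_{k\in S}w_k$.\\ \hline
$\delta_k$ & $\max_{i,j}d_{i,j,k}$ at the flow level, and $\max_pL_{p,k}$ at the coflow level.\\ \hline
$P_k$ & The largest sum of $\delta_v$ over the coflows $v$ of a path ending at $k$.\\ \hline
$S^*(\tau)$ & $\{k\in\K: C_k^*\le\tau\}$.\\ \hline
$U(\tau)$ & $w(\K\setminus S^*(\tau))$, so that $\int_0^\infty U(\tau)\,d\tau=\OPT$.\\ \hline
\end{tabular}
\end{table}

Over all cores, a port carries at most $m$ units of data per unit of time. Moreover, coflow $v$ takes at least $\delta_v$ time from start to completion. This gives the only facts about the optimum that our algorithms need.

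\begin{obs}\label{obs:lb}
For every $\tau\ge0$, the set $S^*(\tau)$ is closed and $L_p(S^*(\tau))\le m\tau$ for all $p$. For every $k$, we have $r_k\le C_k^*$ and $1\le P_k\le C_k^*$.
\end{obs}

\section{Approximation Algorithm for the Flow-level Scheduling Problem}\label{sec:flow}
We first compute a \emph{fluid schedule}, in which the cores are pooled and all flows of a coflow advance in proportion. This determines a time window for each coflow. We then transmit each flow on one core within its window, rounded to integers.

A fluid schedule gives coflow $k$ a piecewise constant rate $y_k(t)\ge0$, the fraction of $k$ served per unit of time. The coflow \emph{finishes} at the first time $b_k$ with $\int_0^{b_k}y_k(t)\,dt=1$, and $b_k=\infty$ if there is no such time. It is \emph{unfinished} at all times $t<b_k$. Let $a_k$ be the maximum of $r_k$ and the times $b_v$ with $(v,k)\in E$. The \emph{window} of $k$ is $[a_k,b_k)$, and its length is $\ell_k=b_k-a_k$. The coflows whose windows contain $t$ form the set $A(t)$ of \emph{available} coflows. Only they may have positive rates at time $t$.

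Fix parameters $0<\sigma\le1$ and $0<\eta\le\infty$, with $1/\infty=0$. For a set $A$ of available coflows and positive weights $\omega$, rates are chosen by the following linear program $\mathrm{LP}(A,\omega)$:
\begin{subequations}\label{lp:rate}
\begin{align}
\max\quad & \sum_{k\in A}\omega_ky_k && \notag\\
\text{s.t.}\quad & \sum_{k\in A}L_{p,k}\,y_k\le\sigma m, && \forall p\in\mathcal I\cup\mathcal J \label{lp:port}\\
& 0\le\delta_ky_k\le\eta, && \forall k\in A. \label{lp:cap}
\end{align}
\end{subequations}
Coflows outside $A$ receive rate zero. Constraint~\eqref{lp:port} uses a fraction $\sigma$ of the pooled capacity of each port. Constraint~\eqref{lp:cap} makes each window long enough for flows that cannot be split among cores. Algorithm~\ref{alg:greedy} follows an optimal solution of this program at all times.

\begin{algorithm}[ht]
\caption{Greedy-Rate-Allocation}\label{alg:greedy}
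\begin{algorithmic}[1]
\STATE $t\leftarrow0$
\WHILE{some coflow is unfinished at time $t$}
\STATE compute an optimal vertex $y$ of $\mathrm{LP}(A(t),w)$
\STATE use the rates $y$ until the next time $t'>t$ at which a coflow finishes or is released
\STATE $t\leftarrow t'$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

The ratio that we prove for Algorithm~\ref{alg:greedy} is linear in $\rho$. To make it logarithmic, Algorithm~\ref{alg:phase} applies the same rule to the modified weights
\[
\hat w_v=\max\{w_k: v\preceq k\}.
\]
These never increase along a path, and $w_v\le\hat w_v\le\rho w_v$. The algorithm works in phases of doubling length. The coflows admitted in phase $q$ are selected with the original weights, by the linear program
\begin{equation}\label{lp:select}
\begin{aligned}
\min\quad & \sum_{k\in\K}w_k(1-x_k)\\
\text{s.t.}\quad & \sum_{k\in\K}L_{p,k}\,x_k\le m2^q, && \forall p\in\mathcal I\cup\mathcal J\\
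& x_k\le x_v, && \forall (v,k)\in E\\
& x_k=0, && \forall k\text{ with }\max\{r_k,P_k\}>2^q\\
& 0\le x_k\le1, && \forall k\in\K.
\end{aligned}
\end{equation}

\begin{algorithm}[ht]
\caption{Phased-Rate-Allocation}\label{alg:phase}
\begin{algorithmic}[1]
\STATE $\kappa\leftarrow4\lambda/\sigma+2/\eta$, \ $g\leftarrow\lceil\log_24\rho\rceil$, \ $H\leftarrow g\kappa$; all rates are zero on $[0,H)$
\FOR{$q=0,1,2,\ldots$, as long as some coflow is unfinished}
\STATE solve~\eqref{lp:select} and let $B_q=\{k:x_k\ge1/2\}$
\STATE on $[H2^q,H2^{q+1})$, use an optimal vertex of $\mathrm{LP}(A(t)\cap B_q,\hat w)$ as the rates, recomputing it whenever $A(t)\cap B_q$ changes
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:swf} converts the windows into an integral schedule. For an integer $s$, \emph{slot} $s$ is the interval $[s-1,s)$. Coflow $k$ may use the slots in
\[
J_k=\{s\in\mathbb Z: a_k<s\le b_k\}.
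\]
We state the algorithm for a subset $\K'\subseteq\K$ and $m'$ cores, because Section~\ref{sec:coflow} applies it to each core separately. In this section $\K'=\K$ and $m'=m$.

\begin{algorithm}[ht]
\caption{Shortest-Window-First$(\K',m')$}\label{alg:swf}
\begin{algorithmic}[1]
\FOR{each $k\in\K'$ in non-decreasing order of $\ell_k$}
\FOR{each flow $(i,j,k)$}
\STATE call a slot \emph{free} on a core if neither $i$ nor $j$ is reserved in that slot on that core
\STATE among the $m'$ cores, choose a core $h^*$ with the most free slots in $J_k$
\STATE reserve $i$ and $j$ on $h^*$ for this flow in the first $d_{i,j,k}$ of these slots
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
We bound the finishing times $b_k$ of Algorithm~\ref{alg:greedy} and then show that Algorithm~\ref{alg:swf} meets them. Algorithm~\ref{alg:phase} is analyzed last.

Consider a fluid schedule produced by either rate allocation. The first two lemmas do not require the finishing times to be finite. The \emph{critical path} of $k$ is built backwards from $k$ by repeatedly moving to a direct predecessor with the largest finishing time, until there is no predecessor. For $t<b_k$, let $c_k(t)$ be the first coflow on this path, in precedence order, that is unfinished at time $t$. All direct predecessors of $c_k(t)$ have finished by time $t$, so $c_k(t)$ is available if it has been released. We say that $k$ is \emph{stalled} at time $t$ if $t<b_k$ and $v=c_k(t)$ satisfies $\delta_vy_v(t)=\eta$.

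\begin{lem}\label{lem:stall}
Every coflow $k$ is stalled for a total time of at most $P_k/\eta$.
\end{lem}
\begin{proof}
Since $\int y_v(t)\,dt\le1$, coflow $v$ has rate $\eta/\delta_v$ for a total time of at most $\delta_v/\eta$. Sum this over the critical path of $k$.
\end{proof}

The next lemma is the step that avoids the factor $\chi$.

\begin{lem}\label{lem:progress}
Let $\omega$ be positive weights with $\omega_k\le\gamma\omega_v$ whenever $v\preceq k$. Suppose that $y(t)$ is optimal for $\mathrm{LP}(A(t)\cap B,\omega)$, where $B\subseteq\K$. Let $S\subseteq B$ be a closed set of coflows released by time $t$, and let $\tau>0$ satisfy $L_p(S)\le m\tau$ for all $p$. Then the set $X$ of coflows in $S$ that are unfinished and not stalled at time $t$ satisfies
\[
\omega(X)\le\frac{\gamma\lambda\tau}{\sigma}\sum_{v}\omega_vy_v(t).
\]
\end{lem}
\begin{proof}
For $k\in X$, the coflow $c_k(t)$ belongs to $S$ because $S$ is closed. It is therefore released and lies in $A(t)\cap B$. For $v\in A(t)\cap B$, define
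\[
z_v=\frac{\sigma}{\lambda\tau}\,\bigl|\{k\in X:c_k(t)=v\}\bigr|.
\]
By~\eqref{eq:param}, every port $p$ satisfies
\[
\sum_vL_{p,v}z_v=\frac{\sigma}{\lambda\tau}\sum_{k\in X}L_{p,c_k(t)}\le\frac{\sigma}{\tau}L_p(X)\le\sigma m.
\]
Thus $z$ obeys~\eqref{lp:port}. It may violate~\eqref{lp:cap}. However, no coflow in $X$ is stalled, so $z_v>0$ implies $\delta_vy_v(t)<\eta$. Hence $(1-\epsilon)y(t)+\epsilon z$ is feasible for small enough $\epsilon>0$. The optimality of $y(t)$ now gives
\[
\sum_v\omega_vy_v(t)\ge\sum_v\omega_vz_v=\frac{\sigma}{\lambda\tau}\sum_{k\in X}\omega_{c_k(t)}\ge\frac{\sigma}{\gamma\lambda\tau}\,\omega(X).\qedhere
\]
\end{proof}

\begin{lem}\label{lem:greedy}
Algorithm~\ref{alg:greedy} runs in polynomial time, and its finishing times satisfy
\[
\sum_kw_kb_k\le\left(\frac{4\lambda\rho}{\sigma}+\frac2\eta\right)\OPT.
\]
\end{lem}
\begin{proof}
If $A(t)$ is nonempty, the linear program has a finite positive optimum, so some rate is positive. If $A(t)$ is empty, some unfinished coflow is still to be released. In both cases $t'$ exists, and there are at most $2n$ iterations. Each iteration ends either at a prescribed time or when a coflow of positive rate reaches total progress $1$. The lengths of the iterations therefore solve a nonsingular triangular linear system. Its coefficients are $0$, $1$ or coordinates of vertices of~\eqref{lp:rate}, so all numbers have polynomial encoding length.

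Let $\theta=\sigma/(2\lambda\rho)\le1$ and fix $t>0$. By Observation~\ref{obs:lb}, Lemma~\ref{lem:progress} applies with $\omega=w$, $\gamma=\rho$, $B=\K$, $S=S^*(\theta t)$ and $\tau=\theta t$. An unfinished coflow lies outside $S$, is stalled, or belongs to $X$. Thus
\[
w(\{k:b_k>t\})\le U(\theta t)+w(\{k:k\text{ is stalled at }t\})+\frac t2\sum_vw_vy_v(t).
\]
Integrate over $t>0$. The left side gives $\sum_kw_kb_k$, and the first term on the right gives $\OPT/\theta$. By Lemma~\ref{lem:stall} and $P_k\le C_k^*$, the second term gives at most $\OPT/\eta$. For the third term, $\int t\,y_v(t)\,dt\le b_v$. Therefore
\[
\sum_kw_kb_k\le\left(\frac1\theta+\frac1\eta\right)\OPT+\frac12\sum_kw_kb_k,
\]
and rearranging proves the bound.
\end{proof}

Now suppose that all finishing times are finite. Let $\Nb_k$ be the set of coflows $v$ such that $\ell_v\le\ell_k$ and the windows of $v$ and $k$ intersect. Note that $k\in\Nb_k$. All these windows lie in $[a_k-\ell_k,b_k+\ell_k)$. Integrating~\eqref{lp:port} over this interval, and~\eqref{lp:cap} over the window of $k$, gives the following.

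\begin{obs}\label{obs:window}
For every coflow $k$ and port $p$, we have $L_p(\Nb_k)\le3\sigma m\ell_k$ and $\delta_k\le\eta\ell_k$.
\end{obs}

If $(v,k)\in E$, then $b_v\le a_k$, so every slot in $J_v$ precedes every slot in $J_k$. If $s\in J_k$, then $s>r_k$, so $s-1\ge r_k$ by integrality. This yields a second observation.

\begin{obs}\label{obs:slots}
A schedule that transmits every coflow $k$ within the slots $J_k$ respects all release times and precedence constraints, and has $C_k\le b_k$ for all $k$.
\end{obs}

\begin{lem}\label{lem:round}
Suppose that every flow $(i,j,k)$ with $k\in\K'$ satisfies
\begin{equation}\label{eq:fit}
\frac{L_i(\Nb_k\cap\K')+L_j(\Nb_k\cap\K')}{m'}+\left(1-\frac2{m'}\right)d_{i,j,k}\le\ell_k.
\end{equation}
Then Algorithm~\ref{alg:swf} finds enough free slots for every flow, and it runs in polynomial time.
\end{lem}
\begin{proof}
Consider the moment when flow $(i,j,k)$ of size $d$ is placed. Suppose that an earlier flow, of coflow $v$, uses a slot $s\in J_k$. Then $\ell_v\le\ell_k$ and $\max\{a_v,a_k\}<s\le\min\{b_v,b_k\}$, so $v\in\Nb_k\cap\K'$. Summed over the $m'$ cores, the number of slots of $J_k$ that are not free is thus at most
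\[
L_i(\Nb_k\cap\K')+L_j(\Nb_k\cap\K')-2d.
\]
By~\eqref{eq:fit}, this is at most $m'(\ell_k-d)$. Hence on some core at most $\ell_k-d$ slots of $J_k$ are not free. Since $|J_k|=\lfloor b_k\rfloor-\lfloor a_k\rfloor>\ell_k-1$, that core has more than $d-1$ free slots, and therefore at least $d$.

For the running time, store reservations as unions of intervals. Placing a flow creates at most two endpoints that were not already in use, namely $\lfloor a_k\rfloor$ and the completion time of the flow. The number of intervals thus stays polynomial, even if sizes are given in binary.
\end{proof}

\begin{thm}\label{thm:main}
If $w_v\ge w_k$ and $L_{p,v}\le L_{p,k}$ for every arc $(v,k)\in E$ and every port $p$, then the flow-level scheduling problem with release times has a deterministic polynomial-time $40$-approximation algorithm. More generally, for finite $\lambda$ the ratio is $32\lambda\rho+8$, and it is $24\lambda\rho$ if $m\le2$.
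\end{thm}
\begin{proof}
Run Algorithm~\ref{alg:greedy} with $\sigma=1/8$ and $\eta=1/4$, followed by Algorithm~\ref{alg:swf}. By Observation~\ref{obs:window}, the left side of~\eqref{eq:fit} is at most $(6\sigma+\eta)\ell_k=\ell_k$. Lemma~\ref{lem:round} and Observation~\ref{obs:slots} give a feasible integral schedule with $C_k\le b_k$. By Lemma~\ref{lem:greedy}, its cost is at most $(32\lambda\rho+8)\OPT$, which is $40\,\OPT$ for $\lambda=\rho=1$. If $m\le2$, the second term of~\eqref{eq:fit} is not positive, so we may take $\sigma=1/6$ and $\eta=\infty$.
\end{proof}

We turn to Algorithm~\ref{alg:phase}. Let $W_q$ be the total original weight of the coflows that are unfinished at time $H2^q$, so that $W_0=w(\K)$.

\begin{lem}\label{lem:phase}
For every $q\ge0$, we have $w(\K\setminus B_q)\le2U(2^q)$ and $W_{q+1}\le w(\K\setminus B_q)+W_q/4$.
\end{lem}
\begin{proof}
By Observation~\ref{obs:lb}, the indicator vector of $S^*(2^q)$ is feasible for~\eqref{lp:select}, with value $U(2^q)$. Every $k\notin B_q$ contributes more than $w_k/2$ to the optimum. This proves the first claim.

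The constraints of~\eqref{lp:select} show that $B_q$ is closed, that $L_p(B_q)\le m2^{q+1}$ for all $p$, and that $r_k,P_k\le2^q$ for $k\in B_q$. Since $H\ge1$, all of $B_q$ has been released when phase $q$ begins. Let
\[
Y(t)=\hat w(\{k\in B_q:b_k>t\}).
\]
Apply Lemma~\ref{lem:progress} with $\omega=\hat w$, $\gamma=1$, $S=B=B_q$ and $\tau=2^{q+1}$. Throughout the phase it gives
\[
Y(t)\le\hat w(\{k\in B_q:k\text{ is stalled at }t\})+\frac{\lambda2^{q+1}}{\sigma}\sum_v\hat w_vy_v(t).
\]
Cut the phase into $g$ intervals of length $\kappa2^q$, and integrate over one such interval $[s,s')$. Only coflows counted in $Y(s)$ contribute to the right side. Each is stalled for at most $2^q/\eta$ time by Lemma~\ref{lem:stall}, and its rate integrates to at most $1$. As $Y$ is non-increasing,
\[
\kappa2^q\,Y(s')\le\left(\frac{2^q}{\eta}+\frac{\lambda2^{q+1}}{\sigma}\right)Y(s)=\frac{\kappa2^q}{2}\,Y(s).
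\]
So $Y$ at least halves in each of the $g$ intervals. Since $\hat w\le\rho w$ and $2^g\ge4\rho$,
\[
Y(H2^{q+1})\le2^{-g}\,Y(H2^q)\le2^{-g}\rho W_q\le W_q/4.
\]
Finally, $w\le\hat w$ implies $W_{q+1}\le w(\K\setminus B_q)+Y(H2^{q+1})$.
\end{proof}

\begin{lem}\label{lem:log}
Algorithm~\ref{alg:phase} runs in polynomial time, and its finishing times satisfy
\[
\sum_kw_kb_k\le16\left(\frac{4\lambda}{\sigma}+\frac2\eta\right)\lceil\log_24\rho\rceil\cdot\OPT.
\]
\end{lem}
\begin{proof}
Once $2^q\ge\max_kr_k+\sum_{i,j,k}d_{i,j,k}$, the all-ones vector is the unique optimum of~\eqref{lp:select}. Then $B_q=\K$, and Lemma~\ref{lem:phase} gives $W_{q+1}\le W_q/4$. After $O(\log 2nR)$ further phases, $W_q$ is below the smallest weight and hence is zero. The number of phases is therefore polynomial, and each solves~\eqref{lp:rate} at most $n+1$ times. Encoding lengths are bounded as in Lemma~\ref{lem:greedy}.

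Since $C_k^*\ge1$, the numbers $2^q$ with $q\ge0$ and $2^q<C_k^*$ sum to at most $2C_k^*-1$. Hence $\sum_{q\ge0}2^qU(2^q)\le2\,\OPT-W_0$. By Lemma~\ref{lem:phase}, the finite sum $Z=\sum_{q\ge0}2^qW_q$ satisfies
\[
Z\le W_0+\sum_{q\ge0}2^{q+1}\left(2U(2^q)+\frac{W_q}4\right)\le8\,\OPT-3W_0+\frac Z2.
\]
Thus $Z\le16\,\OPT-6W_0$. The unfinished weight is $W_0$ on $[0,H)$ and at most $W_q$ during phase $q$, so $\sum_kw_kb_k\le HW_0+HZ\le16H\cdot\OPT$.
\end{proof}

\begin{thm}\label{thm:log}
For finite $\lambda$, the flow-level scheduling problem with release times has a deterministic polynomial-time algorithm with approximation ratio
\[
16(32\lambda+8)\lceil\log_24\rho\rceil=O(\lambda\log2\rho).
\]
In particular, if $L_{p,v}\le L_{p,k}$ for every arc $(v,k)\in E$ and every port $p$, the ratio is $O(\log2R)$.
\end{thm}
\begin{proof}
Run Algorithm~\ref{alg:phase} with $\sigma=1/8$ and $\eta=1/4$, followed by Algorithm~\ref{alg:swf}. As in Theorem~\ref{thm:main}, the schedule is feasible and has $C_k\le b_k$. Lemma~\ref{lem:log} bounds its cost.
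\end{proof}

\section{Approximation Algorithm for the Coflow-level Scheduling Problem}\label{sec:coflow}
Each coflow must now stay on one core, so $\delta_k=\max_pL_{p,k}$ and $m\le n$. Lemmas~\ref{lem:greedy} and~\ref{lem:log} use the optimal schedule only through Observation~\ref{obs:lb}. They therefore hold with this choice of $\delta_k$ and with $\OPT$ the coflow-level optimum.

Let $\beta$ be the smallest integer with $\beta\ge3$ and $(\beta/3)^\beta\ge2Nn^2$. Then $\beta=O(\log(nN)/\log\log(nN))$. Algorithm~\ref{alg:coflow} uses a single core when $m$ is small, and otherwise balances the coflows among the cores.

\begin{algorithm}[ht]
\caption{Coflow-Level-Window-Scheduling}\label{alg:coflow}
\begin{algorithmic}[1]
\IF{$24m\le28\beta$}
\STATE run Algorithm~\ref{alg:greedy} or~\ref{alg:phase} with $\sigma=1/(6m)$ and $\eta=\infty$
\STATE let $\mathcal A_1=\K$ and $\mathcal A_h=\emptyset$ for $h>1$
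\ELSE
\STATE run Algorithm~\ref{alg:greedy} or~\ref{alg:phase} with $\sigma=1/(6\beta)$ and $\eta=1/(2\beta)$
\STATE partition $\K$ into $\mathcal A_1,\ldots,\mathcal A_m$ as in the proof of Lemma~\ref{lem:balance}
\ENDIF
\STATE on each core $h$, run Shortest-Window-First$(\mathcal A_h,1)$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
It suffices to check condition~\eqref{eq:fit} on each core.

\begin{lem}\label{lem:balance}
In both branches, Algorithm~\ref{alg:coflow} finds in polynomial time a partition with $L_p(\Nb_k\cap\mathcal A_h)\le\ell_k/2$ for all $k$, $p$ and $h$.
\end{lem}
\begin{proof}
In the first branch, Observation~\ref{obs:window} gives $L_p(\Nb_k)\le3\sigma m\ell_k=\ell_k/2$.

In the second branch, let $\xi_{v,k,p}=L_{p,v}/(\eta\ell_k)$ for $v\in\Nb_k$, and $\xi_{v,k,p}=0$ otherwise. For $v\in\Nb_k$, Observation~\ref{obs:window} gives $L_{p,v}\le\delta_v\le\eta\ell_v\le\eta\ell_k$, so $\xi_{v,k,p}\in[0,1]$. It also gives $\sum_v\xi_{v,k,p}\le3\sigma m/\eta=m$. Define
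\[
\Phi=\sum_{k,p,h}\ \prod_{v\in\mathcal A_h}\bigl(1+(\beta-1)\xi_{v,k,p}\bigr).
\]
If every coflow chooses a core independently and uniformly, each of the at most $2Nn^2$ terms has expectation $\prod_v(1+(\beta-1)\xi_{v,k,p}/m)\le e^{\beta-1}$. Hence $\mathbb E[\Phi]\le2Nn^2\,3^\beta\le\beta^\beta$.

Given the cores of some coflows, the conditional expectation of $\Phi$ is again an explicit sum of products. We assign the coflows one at a time, each to a core that minimizes this expectation, and obtain a partition with $\Phi\le\beta^\beta$. By convexity, $\beta^\xi\le1+(\beta-1)\xi$ for $\xi\in[0,1]$. So $\sum_{v\in\mathcal A_h}\xi_{v,k,p}\le\beta$ for all $k$, $p$ and $h$. This says that $L_p(\Nb_k\cap\mathcal A_h)\le\beta\eta\ell_k=\ell_k/2$.
\end{proof}

\begin{thm}\label{thm:coflow}
Let $\mu=\min\{24m,28\beta\}$. For finite $\lambda$, the coflow-level scheduling problem with release times has a deterministic polynomial-time algorithm with approximation ratio
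\[
\mu\lambda\cdot\min\{\rho,\,16\lceil\log_24\rho\rceil\}.
\]
The ratio is $\mu$ under TDWS and TDW, and $O(\mu\log2R)$ under TDWS alone.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:balance}, condition~\eqref{eq:fit} holds with $\K'=\mathcal A_h$ and $m'=1$. Lemma~\ref{lem:round} and Observation~\ref{obs:slots} give a feasible integral schedule with $C_k\le b_k$. In both branches, $4/\sigma+2/\eta=\mu$. The two bounds now follow from Lemmas~\ref{lem:greedy} and~\ref{lem:log}, and we use the rate allocation with the smaller bound.
\end{proof}

\begin{thm}\label{thm:four}
If preemption at arbitrary rational times is permitted, then Theorem~\ref{thm:coflow} also holds with $\mu=4m$. In that model, the single-core problem with release times has a $4$-approximation algorithm under TDWS and TDW.
\end{thm}
\begin{proof}
Take $\sigma=1/m$ and $\eta=\infty$, and use one core. Consider an interval of length $\Delta$ on which the rates $y$ are constant. By~\eqref{lp:port}, all row and column sums of the matrix $\Delta\sum_ky_kD^{(k)}$ are at most $\Delta$. Such a matrix can be transmitted in time $\Delta$ by a sequence of matchings that is computable in polynomial time (the Birkhoff--von Neumann decomposition; see~\cite{GS76,QSZ15}). Every coflow of positive rate is available throughout the interval, so its data may be sent anywhere in it. Doing this for all intervals gives a feasible schedule with $C_k\le b_k$. Apply Lemmas~\ref{lem:greedy} and~\ref{lem:log}.
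\end{proof}

\section{Hardness of the Coflow and Multi-stage Job Scheduling Problems}\label{sec:hard}
We reduce from the following theorem of Guruswami and Lee~\cite[Theorem 1.1]{GL18}, in the form stated in~\cite[Lemma 3.5]{GRT26}.

\begin{thm}[\cite{GL18}]\label{thm:GL}
Fix integers $Q,\Gamma\ge2$ and a constant $0<\zeta\le1/\Gamma$. Given a $Q\Gamma$-uniform hypergraph $(V,\mathcal E)$, it is $\mathcal{NP}$-hard to distinguish between the following cases.
\begin{itemize}
\item \textup{YES:} There is a coloring $\phi:V\to\{1,\ldots,\Gamma\}$ in which every hyperedge has at most $Q+\Gamma-1$ vertices of each color.
\item \textup{NO:} Every set of at least $\zeta|V|$ vertices contains a hyperedge.
\end{itemize}
\end{thm}

Fix the depth $\chi$ and an integer $M\ge2$, and set $\Gamma=2\chi M$, $Q=\Gamma M$ and $\zeta=(\chi M)^{-2}$. Our instances have one core and zero release times, so the flow-level and coflow-level problems coincide. All demand matrices are diagonal. The switch thus acts as a set of independent \emph{links}, each joining its own input port to its own output port.

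Let $\mathcal E^+$ consist of $\mathcal E$ and all singletons $\{x\}$ with $x\in V$. The singletons only ensure that no coflow is empty. Create a link $(q,e)$ for every layer $q\in\{1,\ldots,\chi\}$ and every $e\in\mathcal E^+$. For every vertex $x$ and layer $q$, create a nonempty \emph{group} $(x,q)$ of coflows. Each coflow of group $(x,q)$ precedes each coflow of group $(x,q+1)$, and there are no other arcs. The two reductions below fill in the groups differently. Both have the following properties for some positive integers $F$ and $\Lambda$.
\begin{enumerate}
\item[(P1)] Group $(x,q)$ uses link $(q',e)$ only if $x\in e$. For $x\in e$, its total load on this link is a number $f(q',q)$ that depends only on the two layers.
\item[(P2)] For every layer $q'$, we have $f(q',q')=F$ and $\sum_qf(q',q)\le\Lambda$.
\end{enumerate}
Let $T=FQ\Gamma$. In a given schedule, let $t_{x,q}$ be the time at which the last coflow of group $(x,q)$ completes, and let $t_{x,0}=0$.

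\subsection{Analysis}
\begin{lem}\label{lem:yes}
In the YES case, there is an integral schedule with
\[
\frac1{|V|}\sum_{x\in V}t_{x,\chi}\le\left(1+\frac1M\right)^2\frac{\Lambda T}{2F}.
\]
\end{lem}
\begin{proof}
Number the colors in non-increasing order of class size, so that the average of $\phi(x)$ is at most $(\Gamma+1)/2$. Divide time into steps of length $(Q+\Gamma)\Lambda$, and transmit group $(x,q)$ in step $\phi(x)+q-1$. This respects the arcs. The groups of one layer in one step belong to vertices of one color, so fewer than $Q+\Gamma$ of them use a given link $(q',e)$. The load of this link in the step is thus at most $(Q+\Gamma)\sum_qf(q',q)\le(Q+\Gamma)\Lambda$, and its flows fit one after another. The average of $t_{x,\chi}$ is at most
\[
\left(\frac\Gamma2+\chi\right)(Q+\Gamma)\Lambda=\left(1+\frac1M\right)^2\frac{Q\Gamma\Lambda}{2}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:no}
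In the NO case, every schedule, integral or not, satisfies
\[
\frac1{|V|}\sum_{x\in V}t_{x,q}\ge\left(1-\frac1M\right)^2qT\qquad\text{for }q=0,1,\ldots,\chi.
\]
\end{lem}
\begin{proof}
Call $x$ \emph{early} if $t_{x,q}<(1-1/M)qT$ for some layer $q$. For the smallest such $q$,
\[
t_{x,q}-t_{x,q-1}<(1-1/M)T\qquad\text{and}\qquad t_{x,q-1}<\chi T.
\]
Give $x$ the label $(q,u)$ with $u=\lfloor Mt_{x,q-1}/T\rfloor$. There are at most $\chi^2M$ labels.

Suppose that all vertices of some $e\in\mathcal E$ have the same label $(q,u)$. Then every group $(x,q)$ with $x\in e$ starts no earlier than $uT/M$, and it completes strictly before
\[
(u+1)T/M+(1-1/M)T=uT/M+T.
\]
But these groups put a load of $FQ\Gamma=T$ on link $(q,e)$, a contradiction. Each label is therefore carried by fewer than $\zeta|V|$ vertices, and fewer than $\chi^2M\zeta|V|=|V|/M$ vertices are early. The remaining vertices give the bound.
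\end{proof}

In the multi-stage job problem~\cite{Chen23,SG21,Tian18}, the coflows are partitioned into weighted jobs with no arcs between jobs. A job completes when all its coflows do, and the objective is the total weighted completion time of the jobs.

\begin{thm}\label{thm:2chi}
For every fixed $\chi\ge1$ and $1\le\alpha<2\chi$, it is $\mathcal{NP}$-hard to approximate coflow scheduling with depth $\chi$ and unrestricted loads and weights within a factor $\alpha$. This holds on one core, with zero release times, unit flow sizes and a DAG of disjoint paths. It also holds for multi-stage jobs of unit weight.
\end{thm}
\begin{proof}
Let group $(x,q)$ be a single coflow with a unit flow on every link $(q,e)$ with $x\in e$. Then (P1) and (P2) hold with $F=\Lambda=1$. Give weight $\chi M$ to the coflows of layer $\chi$ and weight $1$ to all others. The coflows of one vertex have total weight at most $(1+1/M)\chi M$, and they all complete by $t_{x,\chi}$.

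By Lemma~\ref{lem:yes}, the optimum in the YES case is at most $(1+1/M)^3\chi M|V|\cdot T/2$. By Lemma~\ref{lem:no}, the optimum in the NO case is at least $(1-1/M)^2\chi M|V|\cdot\chi T$. The quotient tends to $2\chi$ as $M$ grows, so it exceeds $\alpha$ for some constant $M$.

For multi-stage jobs, make the path of each vertex $x$ a job of weight $1$. The objective is then $\sum_xt_{x,\chi}$, and the two lemmas give the same limiting gap.
\end{proof}

The instances just constructed have $\lambda=\infty$ when $\chi\ge2$. To bound $\lambda$, we make each coflow also load the links of its ancestors. This added load stays small if later layers have fewer coflows, and we compensate by giving those coflows larger weights.

\begin{thm}\label{thm:loghard}
Fix positive integers $\chi_0$, $\lambda_0$ and $R_0$, with $R_0$ a power of two. On instances with $\chi\le\chi_0$, $\lambda\le\lambda_0$ and $R\le R_0$, it is $\mathcal{NP}$-hard to approximate coflow scheduling within any fixed factor $\alpha$ satisfying
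\[
1\le\alpha<\frac{\min\{\chi_0,\ \lambda_0\log_22R_0\}-1}{3}.
\]
This holds on one core with zero release times.
\end{thm}
\begin{proof}
Take $\chi=\min\{\chi_0,\lambda_0\log_22R_0\}$ and $\nu_q=\lfloor(q-1)/\lambda_0\rfloor$, so that $2^{\nu_q}$ divides $R_0$ for every layer $q$. Group $(x,q)$ consists of $R_0/2^{\nu_q}$ identical coflows of weight $2^{\nu_q}$. For every $e\in\mathcal E^+$ containing $x$, each of them has
\begin{itemize}
\item a flow of size $\lambda_02^{\nu_q}$ on link $(q,e)$, and
\item a flow of size $2^{\nu_{q'}}$ on link $(q',e)$ for every $q'<q$.
\end{itemize}
All weights lie in $[1,R_0]$. From a coflow of layer $q$ to any proper descendant, the load falls by a factor $\lambda_0$ on the links of layer $q$ that it uses, and it does not fall elsewhere. Hence $R\le R_0$ and $\lambda\le\lambda_0$.

Property (P1) holds by construction, and $f(q',q')=F$ for $F=\lambda_0R_0$. Each value of $\nu_q$ occurs in at most $\lambda_0$ layers, so
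\[
\sum_qf(q',q)=F+R_0\sum_{q>q'}2^{\nu_{q'}-\nu_q}\le F+2\lambda_0R_0=3F.
\]
Thus (P2) holds with $\Lambda=3F$.

Group $(x,q)$ has total weight $R_0$, and its coflows complete between $t_{x,q-1}$ and $t_{x,\chi}$. By Lemma~\ref{lem:yes}, the optimum in the YES case is at most $(1+1/M)^2\chi R_0|V|\cdot3T/2$. By Lemma~\ref{lem:no}, the optimum in the NO case is at least
\[
R_0\sum_{q=1}^{\chi}\sum_{x\in V}t_{x,q-1}\ge\left(1-\frac1M\right)^2\chi R_0|V|\cdot\frac{(\chi-1)T}{2}.
\]
The quotient tends to $(\chi-1)/3$ as $M$ grows.
\end{proof}

Both theorems extend to flow-level scheduling on any fixed number $m$ of cores. Replace each link by $m$ inputs and $m$ outputs, and each flow on it by $m^2$ flows of the same size, one for each input--output pair. The cores can serve $m$ disjoint perfect matchings of this block at once, which preserves Lemma~\ref{lem:yes}. Each port of the block has $m$ times the original load and $m$ times the capacity, which preserves Lemma~\ref{lem:no}. The parameters $\chi$, $\lambda$ and $R$ do not change.

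\begin{cor}\label{cor:tight}
Assume $\mathcal P\ne\mathcal{NP}$, and fix $\chi_0,\lambda_0,\rho_0\ge1$. On flow-level instances with $\chi\le\chi_0$, $\lambda\le\lambda_0$ and $\rho\le\rho_0$, the best approximation ratio achievable in polynomial time is
\[
\Theta\bigl(\min\{\chi_0,\ \lambda_0\log2\rho_0\}\bigr),
\]
where the implied constants are absolute. The same holds with $R$ in place of $\rho$.
\end{cor}
\begin{proof}
For the upper bound, take the better of Theorem~\ref{thm:log} and the algorithm of~\cite{Chen22b}, whose ratio is at most $6\chi$ on all instances. For the lower bound, round $\chi_0$ and $\lambda_0$ down to integers and $\rho_0$ down to a power of two. Then apply Theorem~\ref{thm:loghard}, using $\rho\le R$ and the fact that every ratio is at least $1$.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}
When loads never decrease and weights never increase along precedence arcs, flow-level coflow scheduling has a constant approximation ratio at every depth. If the weight assumption is dropped, the best ratio over DAGs of arbitrary depth is $\Theta(\log2R)$ unless $\mathcal P=\mathcal{NP}$. If the load assumption is dropped, a loss linear in $\chi$ is unavoidable under the same hypothesis, even with equal weights.

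Several questions remain. Under both assumptions, the best flow-level constant lies between $2$ and $40$, and most of our loss comes from converting the fluid schedule. For unrestricted single-core instances without release times, the best ratio lies between our $2\chi$ and the $4\chi$ of~\cite{Chen22b}. It would also be useful to obtain a depth-independent ratio with an algorithm as fast as the primal-dual method of~\cite{Chen23}.

\begin{thebibliography}{99}\small
\bibitem{AKPY20} S.~Ahmadi, S.~Khuller, M.~Purohit, and S.~Yang, ``On scheduling coflows,'' \emph{Algorithmica}, vol.~82, no.~12, pp.~3604--3629, 2020.
\bibitem{BK10} N.~Bansal and S.~Khot, ``Inapproximability of hypergraph vertex cover and applications to scheduling problems,'' in \emph{Proc. ICALP}, 2010, pp.~250--261.
\bibitem{CK04} C.~Chekuri and S.~Khanna, ``On multidimensional packing problems,'' \emph{SIAM Journal on Computing}, vol.~33, no.~4, pp.~837--851, 2004.
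\bibitem{Chen22a} C.-Y.~Chen, ``Scheduling coflows for minimizing the total weighted completion time in identical parallel networks,'' arXiv:2204.02651, 2022.
\bibitem{Chen22b} C.-Y.~Chen, ``Scheduling coflows with precedence constraints for minimizing the total weighted completion time in identical parallel networks,'' arXiv:2205.02474, 2022.
\bibitem{Chen23} C.-Y.~Chen, ``Efficient approximation algorithms for scheduling coflows with precedence constraints in identical parallel networks to minimize weighted completion time,'' arXiv:2307.04107, 2023.
\bibitem{Chen26} C.-Y.~Chen, ``Constant-factor approximation for non-splitting coflow scheduling in heterogeneous parallel networks via iterative relaxation,'' arXiv:2610.39564, 2026.
\bibitem{CFK26} M.~Cherniavskii, A.~Fedorovich, M.~Koshelev, A.~Kupavskii, S.~Moiseev, F.~Ozhegov, and A.~Shekhovtsov, ``Improved approximations for coflow scheduling via iterated rounding and stable matchings,'' arXiv:2610.16068, 2026.
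\bibitem{CS12} M.~Chowdhury and I.~Stoica, ``Coflow: A networking abstraction for cluster applications,'' in \emph{Proc. HotNets}, 2012, pp.~31--36.
\bibitem{FLT04} U.~Feige, L.~Lov\'asz, and P.~Tetali, ``Approximating min sum set cover,'' \emph{Algorithmica}, vol.~40, no.~4, pp.~219--234, 2004.
\bibitem{GGKS19} N.~Garg, A.~Gupta, A.~Kumar, and S.~Singla, ``Non-clairvoyant precedence constrained scheduling,'' in \emph{Proc. ICALP}, 2019. arXiv:1905.02133.
\bibitem{GS76} T.~Gonzalez and S.~Sahni, ``Open shop scheduling to minimize finish time,'' \emph{Journal of the ACM}, vol.~23, no.~4, pp.~665--679, 1976.
\bibitem{Gra66} R.~L.~Graham, ``Bounds for certain multiprocessing anomalies,'' \emph{Bell System Technical Journal}, vol.~45, no.~9, pp.~1563--1581, 1966.
\bibitem{GL18} V.~Guruswami and E.~Lee, ``Strong inapproximability results on balanced rainbow-colorable hypergraphs,'' \emph{Combinatorica}, vol.~38, no.~3, pp.~547--599, 2018.
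\bibitem{GRT26} V.~Guruswami, X.~Ren, and S.~Tang, ``Inapproximability of unique-machine precedence scheduling for unit-length jobs,'' arXiv:2607.26590, 2026.
\bibitem{HSSW97} L.~A.~Hall, A.~S.~Schulz, D.~B.~Shmoys, and J.~Wein, ``Scheduling to minimize average completion time: Off-line and on-line approximation algorithms,'' \emph{Mathematics of Operations Research}, vol.~22, no.~3, pp.~513--544, 1997.
\bibitem{HS20} F.~Happach and A.~S.~Schulz, ``Approximation algorithms and LP relaxations for scheduling problems related to min-sum set cover,'' arXiv:2001.07011, 2020.
\bibitem{QSZ15} Z.~Qiu, C.~Stein, and Y.~Zhong, ``Minimizing the total weighted completion time of coflows in datacenter networks,'' in \emph{Proc. SPAA}, 2015, pp.~294--303.
\bibitem{Rag88} P.~Raghavan, ``Probabilistic construction of deterministic algorithms: Approximating packing integer programs,'' \emph{Journal of Computer and System Sciences}, vol.~37, no.~2, pp.~130--143, 1988.
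\bibitem{RS25} L.~Rohwedder and L.~Schnaars, ``3.415-approximation for coflow scheduling via iterated rounding,'' arXiv:2502.21197, 2025.
\bibitem{SS13} S.~Sachdeva and R.~Saket, ``Optimal inapproximability for scheduling problems via structural hardness for hypergraph vertex cover,'' in \emph{Proc. CCC}, 2013, pp.~219--229.
\bibitem{SG18} M.~Shafiee and J.~Ghaderi, ``An improved bound for minimizing the total weighted completion time of coflows in datacenters,'' \emph{IEEE/ACM Transactions on Networking}, vol.~26, no.~4, pp.~1674--1687, 2018.
\bibitem{SG21} M.~Shafiee and J.~Ghaderi, ``Scheduling coflows with dependency graph,'' \emph{IEEE/ACM Transactions on Networking}, 2021. arXiv:2012.11702.
\bibitem{Tian18} B.~Tian, C.~Tian, H.~Dai, and B.~Wang, ``Scheduling coflows of multi-stage jobs to minimize the total weighted job completion time,'' in \emph{Proc. IEEE INFOCOM}, 2018.
\end{thebibliography}

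\end{document}
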